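# The Price of Convex Invariance: An Exact Limit for MRI and Every Convex Output–Label Principle

Claude

*Autonomous unpublished manuscript*

## Abstract

Mirror Reflected IRM (MRI) removes spurious features from linear models by a constraint that, unlike that of Invariant Risk Minimization (IRM), is convex in the predictor. We determine how far convexity can go in nonlinear regression, with population data and unrestricted predictors whose outputs lie in the label space. We consider every objective that depends only on the training laws of output and label and is convex on every problem, with ties broken by training risk. For labels uniform on sufficiently many points of the unit ball, we construct a finite problem that defeats all these objectives at once. Its invariant feature is almost perfect, yet every solution has test risk at least $D-\varepsilon$, where $D$ is the least mean squared distance from the label to the boundary of a convex set. For scalar labels, $D$ is the error of the best one-bit quantizer, which can be almost the whole label variance. The bound is sharp. When the test environment is an affine combination of the training environments, a variant of MRI approaches $D$ as the invariant feature becomes perfect. With one auxiliary output, another convex variant then solves the hard problem exactly.

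## 1 Introduction

A model trained in a few environments can rely on features whose relation to the label changes elsewhere. IRM (Arjovsky et al., 2019) tries to prevent this by conserving $\mathbb E_e[y\mid f(x)]$ across environments $e$. Huh and Baidya (2022) introduced its twin, MRI, which conserves $\mathbb E_e[f(x)\mid y]$. They proved that its practical version, MRI-v1, eliminates spurious features in linear problems with enough environments in general position.

MRI's constraints are linear in $f$. In their minimal example this gives a convex program with a unique optimum, whereas IRM-v1 has several local optima. For nonlinear problems, they give experimental evidence only. It is therefore natural to look for a better loss or constraint that keeps convexity and has a nonlinear guarantee. Here, we find the best guarantee that such a method can have when the invariant feature is nearly perfect.

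**Related Works.** Rosenfeld et al. (2021) and Kamath et al. (2021) exhibit failures of particular objectives, notably IRM and IRM-v1. Zhou et al. (2026) prove a computational barrier to invariant learning under a hardness hypothesis. Our bound is unconditional and applies to a class of objectives, in the spirit of the result of Long and Servedio (2010) on convex boosting.

The closest work is de Lara et al. (2024), who show that equality of output distributions is generally a nonconvex constraint. Lohaus et al. (2020) show that common relaxations of fairness constraints need not enforce them. These results leave open whether a convex objective can *generalize* without enforcing exact invariance.

We borrow several ideas. Symmetric convex functions respect majorization (Marshall et al., 2011). Equal training risks extend to affine combinations of environments (Krueger et al., 2021), and an environment without spurious dependence identifies the best risk-invariant predictor (Makar et al., 2022). Our auxiliary output is the standard lifting of a quadratic (Shor, 1987).

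**Our Contributions.** We work at the population level, with unrestricted predictors and the convex output–label principles of Definition 3.1. For uniform labels on sufficiently many points, we prove that no such principle with outputs in the label space can guarantee a test risk appreciably below $D$ (Theorem 5.1). This holds even when the training environments affinely span all environments.

For test environments in the affine span, we match the bound by a variant of MRI (Theorem 4.2). If the span contains an environment without spurious dependence, one more output gives exact recovery (Proposition 4.3). We also give a three-label example, with the spurious correlations of Colored MNIST, in which the optimal invariant predictor solves no convex principle (Proposition 5.4).

## 2 Problem Formulation

A *problem* has a finite label set $\mathcal Y$ in the unit ball of $\mathbb R^d$, finitely many inputs $x=(z_i,z_s)$, and a finite set $\mathcal E_{\rm tr}$ of training environments. Data follow the causal graph of Huh and Baidya (2022):
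$$P_e(x,y)=P(y)\,P(z_i\mid y)\,Q_e(z_s\mid y).$$
Only the law $Q_e$ of the spurious feature changes. Every label has positive probability.

A predictor is any map $f$ from inputs to $\mathbb R^d$, so an injective mixing of the two features would change nothing. Its output is $o=f(x)$, its risk is $\mathcal L_e(f)=\mathbb E_e\|o-y\|^2$, and $\mathcal L_{\rm tr}$ is the average training risk. The *oracle* is $f^*=\mathbb E[y\mid z_i]$, with risk $\mathcal L^*$.

We use three terms.

- The feature $z_i$ is *$\delta$-accurate* if $P(\hat y(z_i)\ne y)\le\delta$ for some $\mathcal Y$-valued rule $\hat y$. This implies $\mathcal L^*\le4\delta$.
- An environment is *reachable* if its law is $\sum_{e\in\mathcal E_{\rm tr}}\lambda_eP_e$ for real $\lambda_e$ summing to one.
- An environment is *neutral* if its $Q(z_s\mid y)$ is positive and does not depend on $y$.

The *price of convexity* of the label law is
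$$D=\min_B\ \mathbb E\,\operatorname{dist}(y,\partial B)^2,\tag{1}$$
where $B$ ranges over nonempty compact convex subsets of $\mathbb R^d$. Taking $B=\{0\}$ gives $D\le1$. When $d=1$, the boundary has at most two points, so $D$ is the optimal one-bit quantization error.

Passing to nearest boundary points $p_y$ and outer unit normals $\theta_y$ rewrites (1) as
$$D=\min\big\{\mathbb E\|y-p_y\|^2:\ \|\theta_y\|=1,\ \langle\theta_y,p_{y'}-p_y\rangle\le0\ \text{ for all }y,y'\big\}.\tag{2}$$
Conversely, any such points lie on the boundary of their convex hull. The constraints are closed and the objective is coercive, so both minima are attained.

Distance is 1-Lipschitz. Hence, for any $B$, either all labels are farther than 1 from $\partial B$, or all are within 3 of it. It follows that $\|p_y\|\le4$ at an optimum of (2), and that
$$\mathbb E\min\{\operatorname{dist}(y,\partial B),3\}^2\ge D\qquad\text{for every }B.\tag{3}$$

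## 3 Convex Invariance

### 3.1 Convex Paradigm

**Definition 3.1.** Fix the label law and the index set $\mathcal E_{\rm tr}$. An *output–label principle* is a function $J$, with values in $(-\infty,\infty]$, of the laws of $(o,y)$ in the training environments. Write $J(f)$ for its value at $o=f(x)$.

The principle is *convex* if $f\mapsto J(f)$ is convex in every problem with this label law and index set. A predictor $f$ is a *solution* if $J(f)<\infty$ and no $g$ satisfies both $J(g)\le J(f)$ and $\mathcal L_{\rm tr}(g)<\mathcal L_{\rm tr}(f)$.

**Remark.** Solutions include the minimizers of $\mathcal L_{\rm tr}+\mu J$ for $\mu>0$, and the minimizers of $J$ with least training risk. In particular, a unique minimizer of $J$ is a solution. Hard constraints are expressed by the value $\infty$.

The definition covers MRI with any set of label perturbations $\psi$, since these conserve the linear quantities $\mathbb E_e\langle o,\psi(y)\rangle$. It covers MRI's penalty form, and its augmented Lagrangian form for fixed multipliers. It also covers empirical risk minimization (ERM) and GroupDRO (Sagawa et al., 2020) with convex losses, convex bounds on the output, and sums and maxima of all these. It does not cover IRM-v1 or the risk-variance penalty of Krueger et al. (2021).

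### 3.2 Variational formulation

Suppose that all $P_e(x\mid y)$ are rational, with common denominator $M$. For each pair $(e,y)$, form a list $x_{e,y,1},\dots,x_{e,y,M}$ in which $x$ occurs $MP_e(x\mid y)$ times. Let $\tilde f$ be the array of outputs $f(x_{e,y,t})$. Let $\Pi(f)$ be the convex hull of the arrays obtained from $\tilde f$ by permuting each list separately.

**Lemma 3.2.** *If $J$ is convex and $\tilde g\in\Pi(f)$, then $J(g)\le J(f)$.*

*Proof.* Consider the problem with constant $z_i$ and $z_s=(e,y,t)$, where $t$ is uniform on $\{1,\dots,M\}$. Its predictors are exactly the arrays. The arrays $\tilde f,\tilde g$ have the same output–label laws as $f,g$, and permuting a list preserves these laws. Convexity of $J$ in this problem gives the claim. ∎

The next lemma shows that every solution is an ERM solution for some convex losses that depend on the environment and the label.

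**Lemma 3.3.** *In a problem with rational probabilities, let $f$ be a solution of a convex principle. There are strictly convex functions $\Psi_{e,y}:\mathbb R^d\to\mathbb R$ such that, for every $x$,*
$$f(x)\in\arg\min_o\ \sum_{e,y}P_e(x\mid y)\,\Psi_{e,y}(o).\tag{4}$$

*Proof.* By Lemma 3.2, $f$ minimizes $\mathcal L_{\rm tr}$ over $\{g:\tilde g\in\Pi(f)\}$. This set is a polyhedron, so Lagrange multipliers exist. They give an array $\nu$ with $\langle\nu,F-\tilde f\rangle\le0$ for all $F\in\Pi(f)$ and, for every $x$,
$$\sum_{e,y}\Big[\frac{2P(y)}{|\mathcal E_{\rm tr}|}P_e(x\mid y)(f(x)-y)+\sum_{t:\,x_{e,y,t}=x}\nu_{e,y,t}\Big]=0.\tag{5}$$

Within one list, the first property gives $\sum_t\langle\nu_t,\tilde f_{\sigma(t)}-\tilde f_t\rangle\le0$ for every permutation $\sigma$. That is, the pairs $(\tilde f_t,\nu_t)$ are cyclically monotone. A finite cyclically monotone set lies in the subdifferential of a finite convex function (Rockafellar, 1966). So there are convex $\phi_{e,y}$ with $\nu_{e,y,t}\in\partial\phi_{e,y}(\tilde f_{e,y,t})$. Set
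$$\Psi_{e,y}(o)=M\phi_{e,y}(o)+\frac{P(y)}{|\mathcal E_{\rm tr}|}\|o-y\|^2.$$
The inner sum in (5) belongs to $MP_e(x\mid y)\,\partial\phi_{e,y}(f(x))$. Thus (5) says that zero is a subgradient of the sum in (4) at $f(x)$. ∎

We also need to measure how much a loss curves on a closed ball $\mathbb B(c,r)$. For convex $\Psi:\mathbb R^d\to\mathbb R$ and $a\in\partial\Psi(c)$, define
$$\omega(\Psi,a)=\sup\{\langle g-a,p-c\rangle/r:\ p\in\mathbb B(c,r),\ g\in\partial\Psi(p)\}.$$
This is finite, and it is positive if $\Psi$ is strictly convex.

**Lemma 3.4.** *(i) With the supremum over the same $p,g$, we have $\omega(\Psi,a)\le\sup\|g-a\|\le2\omega(\Psi,a)$.*

*(ii) On nonnegative weights, $\lambda\mapsto\omega(\sum_k\lambda_k\Psi_k,\sum_k\lambda_ka_k)$ is positively homogeneous, subadditive, and nondecreasing in each weight.*

*Proof.* (i) The first inequality is Cauchy–Schwarz. For the second, normalize to $c=0$, $r=1$, $a=0$ and $\Psi(0)=0$, so that $\Psi\ge0$. Given $0\ne g\in\partial\Psi(p)$, put $\theta=g/\|g\|$ and take $g'\in\partial\Psi(\theta)$. Then
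$$\langle g',\theta\rangle\ge\Psi(\theta)\ge\Psi(p)+\langle g,\theta-p\rangle\ge\|g\|-\langle g,p\rangle.$$
Both $\langle g',\theta\rangle$ and $\langle g,p\rangle$ are at most $\omega$.

(ii) Subdifferentials of finite convex functions add, and each term $\langle g_k-a_k,p-c\rangle$ is nonnegative. ∎

## 4 Methods

We first show what convex methods can achieve. Let $O$ be a closed convex set of outputs and let $\ell(o,y)$ be affine in $o$. Consider the convex program
$$\min_f\ \mathbb E_{\rm tr}\,\ell(f(x),y)\quad\text{subject to}\quad f(x)\in O\ \text{a.s.},\quad \mathbb E_e\,\ell(f(x),y)\ \text{equal for all }e\in\mathcal E_{\rm tr}.\tag{6}$$
The equality constraint is MRI with the single label perturbation $\psi(y)=\nabla_o\ell(o,y)$.

**Lemma 4.1.** *If $f$ minimizes (6) and the test environment is reachable, then $\mathbb E_{\rm test}\,\ell(f(x),y)\le\mathbb E\,\ell(g(z_i),y)$ for every $O$-valued $g$.*

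*Proof.* The predictor $g(z_i)$ is feasible. The mean loss of $f$ is the same in all training environments, and hence in their affine combinations. ∎

### 4.1 MRI with restricted outputs

**Theorem 4.2.** *For each label law and $\delta\in(0,1]$, there are a compact convex $O\subset\mathbb R^d$ and an affine loss $\ell$ with the following property. In every problem with a $\delta$-accurate invariant feature, every minimizer of (6) satisfies*
$$\sqrt{\mathcal L_{\rm test}(f)}\le\sqrt D+27\,\delta^{1/3}$$
*in every reachable test environment.*

*Proof.* Take optimal $p_y,\theta_y$ in (2), put $\rho=8\delta^{-1/3}$, and define
$$O=\{o:\ \|o-p_y\|^2+2\rho\langle\theta_y,o-p_y\rangle\le64\ \text{ for all }y\}.$$
This is a finite intersection of balls of radius $\sqrt{\rho^2+64}\le2\rho$. It contains every $p_y$, because $\|p_y-p_{y'}\|\le8$, and it excludes $p_y+(32/\rho)\theta_y$. So there is $\tau_y\in\partial O$ with $\|\tau_y-p_y\|\le4\delta^{1/3}$. In particular, $\|\tau_y\|\le8$.

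Let $c_y$ be the center of a defining ball whose sphere contains $\tau_y$. Set
$$\ell(o,y)=2\langle\tau_y-c_y,\tau_y-o\rangle.$$
For $o\in O$, expanding $\|o-c_y\|^2\le\|\tau_y-c_y\|^2$ gives $\|o-\tau_y\|^2\le\ell(o,y)$. Moreover, $\ell(\tau_y,y)=0$ and $\ell(\tau_{y'},y)\le64\rho$.

Lemma 4.1 with $g=\tau_{\hat y(z_i)}$ now gives $\mathbb E_{\rm test}\|f(x)-\tau_y\|^2\le64\rho\delta$. By the triangle inequality,
$$\sqrt{\mathcal L_{\rm test}(f)}\le\sqrt D+4\delta^{1/3}+8\sqrt8\,\delta^{1/3}.\qquad∎$$

By compactness, (6) has a minimizer of least training risk. It is a solution in the sense of Definition 3.1.

### 4.2 MRI with one auxiliary output

Now let the model output $(o,q)\in\mathbb R^{d+1}$, with prediction $o$. Take
$$O=\{(o,q):q\ge\|o\|^2\},\qquad\ell((o,q),y)=q-2\langle o,y\rangle+\|y\|^2.$$

**Proposition 4.3.** *If a neutral environment is reachable, this instance of (6) has a minimizer, and every minimizer satisfies $o=f^*$ almost surely.*

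*Proof.* In the neutral environment $P_0$, we have $\mathbb E_0[y\mid x]=f^*$. Every feasible predictor therefore satisfies
$$\mathbb E_{\rm tr}\,\ell=\mathbb E_0\,\ell\ge\mathbb E_0\|o-y\|^2=\mathcal L^*+\mathbb E_0\|o-f^*\|^2.$$
The feasible predictor $(f^*,\|f^*\|^2)$ attains $\mathcal L^*$. ∎

## 5 Analytic Results

### 5.1 General Lower Bound

**Theorem 5.1.** *For every $d$ and $\varepsilon\in(0,1)$, there is $K_0$ with the following property. Let $y$ be uniform on any $K\ge K_0$ points of the unit ball of $\mathbb R^d$, and let $\delta\in(0,\varepsilon/3]$ be rational. There are a $\delta$-accurate invariant feature, a positive rational spurious law $\bar Q$, and a neutral test environment such that the following holds.*

*For every finite nonempty family of rational training laws with $\delta\bar Q\le Q_e\le\bar Q/\delta$, every solution $f$ of every convex principle with outputs in $\mathbb R^d$ satisfies*
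$$\mathcal L_{\rm test}(f)\ge D-\varepsilon.$$

*The allowed families include a pair from which the test environment is reachable, and families from which every environment is reachable. All likelihood ratios between training and test environments are at most $\delta^{-\kappa}$, where $\kappa$ depends only on $d,\varepsilon,K$.*

The principle may be chosen after seeing the problem. By Theorem 4.2, the value $D$ cannot be increased as $\delta\to0$.

The idea is as follows. The spurious feature weights the losses in (4) so unevenly that one label supplies nearly all the curvature on a given ball. An output can fall deep inside the hull of the other outputs only if this curvature is comparable to the typical slope. The invariant feature multiplies the curvature by a random factor of widely varying size, which makes this coincidence rare.

*Proof.* **Construction.** Put $r=\varepsilon/54$ and fix an $r$-net of $\mathbb B(0,4)$ with $\Gamma$ points. Set
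$$n=\lceil162\Gamma/\varepsilon\rceil,\qquad m=n^3,\qquad K_0=n^4,$$
$$L=\Big\lceil n\log_2\frac{1024K}{\delta r}\Big\rceil,\qquad\eta=\frac r{64}\cdot\frac\delta K\,2^{-L-1},\qquad N=\Big\lceil nK^2\log_2\frac2{\delta^2\eta}\Big\rceil.$$

For $k\in\mathcal Y$, let the variables $u_k$ be independent. Each equals $0$ or $1$ with probability $1/n$ apiece, and is otherwise uniform on $\{2,\dots,L+1\}$. Put $w_k=(\delta/K)2^{-u_k}$ and let $\pi$ be the law of $w$. Note that
$$\sum_kw_k\le1,\qquad w_k\ge64\eta/r.$$
The invariant feature is $z_i=(v,w)$, where $v\in\mathcal Y$ and
$$P(v,w\mid y)=\pi(w)\,(\mathbf 1[v=y]+w_y)/Z,\qquad Z=1+K\,\mathbb E_\pi w_y\le1+\delta.$$
The constant $Z$ does not depend on $y$. The rule $\hat y=v$ errs with probability at most $1-1/Z\le\delta$.

The spurious feature is $s\in\{1,\dots,N\}^{\mathcal Y}$, with $\bar Q(s\mid y)=2^{-s_y}/Z'$. Again, $Z'$ does not depend on $y$. In the test environment, $s$ has the uniform law $U$.

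We have $2^{-N}\le U/\bar Q\le2^N$, and $N=O(\log(1/\delta))$ for fixed $d,\varepsilon,K$. This proves the bound on likelihood ratios. The pair $\bar Q$ and $(1-2^{-N})\bar Q+2^{-N}U$ is allowed and reaches $U$. Every sufficiently small rational perturbation of $\bar Q$ is also allowed, and finitely many of these span all environments.

**Reduction.** Let $f$ be a solution and take the functions of Lemma 3.3. Given $(s,w)$, write
$$o_v=f(v,w,s),\qquad\Psi_k=\sum_eQ_e(s\mid k)\Psi_{e,k},\qquad\Phi=\sum_kw_k\Psi_k.$$
By (4),
$$o_v\ \text{ minimizes }\ \Psi_v+\Phi.\tag{7}$$
From now on, draw $s\sim U$, $w\sim\pi$ and a uniform $v\in\mathcal Y$ independently. The test law is at least $1/Z$ times this law on the event $y=v$. Therefore
$$\mathcal L_{\rm test}(f)\ge(1-\delta)\,\mathbb E\|o_v-v\|^2.\tag{8}$$

**Four rare events.** Fix a net point $c$ and choose $a_{e,k}\in\partial\Psi_{e,k}(c)$. On the ball $\mathbb B(c,r)$, define
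$$a_k=\sum_eQ_e(s\mid k)a_{e,k},\qquad\omega_k=\omega(\Psi_k,a_k)>0,\qquad\bar a=\sum_kw_ka_k.$$
Let $j$ maximize $\omega_k$, and let $A$ be the $m$-th largest of the norms $\|a_k\|$. For this $c$, the quantities $a_k,\omega_k,j,A$ depend only on $s$.

*(E1) Some $k\ne j$ has $\omega_k>\eta\omega_j$.* Put $\Delta_k=\omega(\sum_e\Psi_{e,k},\sum_ea_{e,k})$, which is positive and does not depend on $s$. By Lemma 3.4(ii), $\omega_k$ is within a factor $1/\delta$ of $2^{-s_k}\Delta_k/Z'$. For $k\ne k'$ and fixed $s_{k'}$, the condition $\omega_k/\omega_{k'}\in[\eta,1/\eta]$ thus confines $s_k$ to a fixed set of at most $2\log_2(2/(\delta^2\eta))$ integers. A union bound over pairs gives $P(\mathrm{E1})\le1/n$.

*(E2) Either $v=j$ or $\|a_v\|>A$.* At most $m$ labels qualify, so $P(\mathrm{E2})\le m/K\le1/n$.

*(E3) $\|a_v+\bar a\|<\delta A/(4K)$.* This is impossible if $A=0$. Otherwise, we use the Littlewood–Offord theorem of Kleitman (1970). For $R$ vectors of norm at least $b>0$, at most $\binom R{\lfloor R/2\rfloor}\le2^R/\sqrt{R+1}$ of their $2^R$ signed sums lie in any open ball of radius $b$.

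Condition on $(s,v)$ and select $m$ labels with $\|a_k\|\ge A$. Condition further on which of them have $u_k\in\{0,1\}$, and on all the other weights. The number $R$ of undetermined weights is binomial with parameters $(m,2/n)$. These weights equal $3\delta/(4K)\pm\delta/(4K)$, with independent fair signs. Hence
$$P(\mathrm{E3})\le\mathbb E\frac1{\sqrt{R+1}}\le\Big(\mathbb E\frac1{R+1}\Big)^{1/2}\le\Big(\frac n{2(m+1)}\Big)^{1/2}\le\frac1n.$$

*(E4) $\delta A/(16K)\le w_j\omega_j\le32A/r$.* This too is impossible if $A=0$. Otherwise, given $s$, it confines $u_j$ to at most $\log_2(1024K/(\delta r))\le L/n$ integers. So $P(\mathrm{E4})\le2/n+1/n$.

With probability at least $1-6\Gamma/n$, none of these events occurs at any net point.

**Outputs lie near a convex boundary.** Given $s$, call a label *regular* if it avoids (E2) at every net point. Let
$$H=\operatorname{conv}\{o_k:\ k\text{ regular},\ \|o_k\|\le4\},$$
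with $H=\{0\}$ if there is no such label. The set $H$ depends on $(s,w)$ and not on $v$.

Suppose that none of the rare events occurs. We claim that no net point $c$ has both $o_v\in\mathbb B(c,r)$ and $\mathbb B(c,2r)\subseteq H$.

First suppose that $o_v\in\mathbb B(c,r)$. By (7), zero is a subgradient of $\Psi_v+\Phi$ in this ball. Since (E1) and (E2) fail, Lemma 3.4 gives
$$\|a_v+\bar a\|\le2\Big(\omega_v+\sum_kw_k\omega_k\Big)\le2(w_j+2\eta)\omega_j\le4w_j\omega_j.$$
Since (E3) fails,
$$w_j\omega_j\ge\delta A/(16K).\tag{9}$$

Next suppose that $\mathbb B(c,2r)\subseteq H$. Take $p\in\mathbb B(c,r)$ and $0\ne g\in\partial\Phi(p)$. The point $p+rg/\|g\|$ lies in $H$, so some regular $k$ with $\|o_k\|\le4$ has $\langle g,o_k-p\rangle\ge r\|g\|$. For $g'\in\partial\Psi_k(p)$, equation (7) gives $\langle g+g',o_k-p\rangle\le0$. As $\|o_k-p\|\le8$, we obtain
$$r\|g\|\le8\|g'\|\le8(\|a_k\|+2\omega_k)\le8(A+2\eta\omega_j).$$
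This bounds every subgradient of $\Phi$ on the ball, including $\bar a$. By Lemma 3.4,
$$w_j\omega_j\le\omega(\Phi,\bar a)\le\frac{16}r(A+2\eta\omega_j)\le\frac{16A}r+\frac{w_j\omega_j}2.\tag{10}$$
Together, (9) and (10) would imply (E4). This proves the claim.

If $\|o_v\|\le4$, then $o_v\in H$ because $v$ is regular. Applying the claim to a net point within $r$ of $o_v$ shows that $\operatorname{dist}(o_v,\partial H)\le3r$. If instead $\|o_v\|>4$, then $\|o_v-v\|>3$. In both cases,
$$\|o_v-v\|\ge h-3r,\qquad h=\min\{\operatorname{dist}(v,\partial H),3\}.$$

**Conclusion.** Outside the rare events, $\|o_v-v\|^2\ge h^2-18r$. On them, $\|o_v-v\|^2\ge0\ge h^2-9$. Since $H$ is independent of $v$, inequality (3) gives $\mathbb Eh^2\ge D$. Thus
$$\mathbb E\|o_v-v\|^2\ge D-18r-54\Gamma/n\ge D-2\varepsilon/3.$$
The theorem follows from (8), since $D\le1$ and $\delta\le\varepsilon/3$. ∎

**Remark.** When $D>\varepsilon$, the likelihood ratio must grow at least like $1/\delta$. Indeed, if it is at most $\Lambda$, then ERM already has test risk at most $4\Lambda\delta$.

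### 5.2 Scalar Labels: One Bit

**Corollary 5.2.** *When $d=1$, the bound of Theorem 5.1 also holds for $\sigma\circ f$, for every monotone $\sigma:\mathbb R\to\mathbb R$. The link $\sigma$ may be chosen with knowledge of $f$ and the test law.*

*Proof.* The proof of the theorem uses only property (4). For an increasing homeomorphism $\sigma$, the map $\partial\Psi_{e,y}\circ\sigma^{-1}$ is the subdifferential of a finite strictly convex function, obtained by integration. Hence $\sigma\circ f$ also has property (4). Reflection of the output preserves it too. On the finite range of $f$, every monotone map is a limit of such transformations. ∎

For equally spaced labels, $D/\operatorname{Var}(y)\to1/4$ as $K\to\infty$. Heavier tails make the price almost total.

**Corollary 5.3.** *For every $\varepsilon\in(0,1)$, there is a scalar problem with two training environments and a reachable neutral test environment such that $\mathcal L^*\le\varepsilon\operatorname{Var}(y)$, while every solution of every convex principle with one output has*
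$$\mathcal L_{\rm test}(f)\ge(1-\varepsilon)\operatorname{Var}(y).$$
*On this problem, the two-output program of Proposition 4.3 returns the oracle.*

*Proof.* Let $y$ be symmetric, with $1\le|y|\le T$ and $P(|y|>t)=t^{-2}$ for $1\le t<T$. Its variance is $1+2\ln T$. Every event $S$ satisfies $\mathbb E[|y|\mathbf 1_S]\le2\sqrt{P(S)}$. So a two-level quantizer whose smaller cell is $S$ reduces the variance by at most
$$\frac{(\mathbb E[y\mathbf 1_S])^2}{P(S)(1-P(S))}\le8.$$
Thus $D/\operatorname{Var}(y)\to1$ as $T\to\infty$.

Fix a large $T$ and rescale to $[-1,1]$. Both $\sqrt D$ and the standard deviation are 1-Lipschitz in the 2-Wasserstein distance. For all large $K$, we can therefore replace this law by a uniform law on $K$ points with an arbitrarily small change in both. Apply Theorem 5.1 with sufficiently small tolerances, and then Proposition 4.3. ∎

### 5.3 Minimal Example: Three Labels and One Spurious Bit

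Exact recovery already fails in a small problem. Let $y\in\{-1,0,1\}$ and $z_i\in\{\pm1,\pm2,\pm3\}$, with a law symmetric under $(z_i,y)\mapsto(-z_i,-y)$. The spurious bit $z_s\in\{0,1\}$ equals $|y|$ with probability $p_e$.

The table gives $28\,P(z_i,y)$, the oracle, and a competing predictor $g$. Both predictors are odd in $z_i$.

| $z_i$ | $y=1$ | $y=0$ | $y=-1$ | $f^*$ | $g$ at $z_s=0$ | $g$ at $z_s=1$ |
|---|---|---|---|---|---|---|
| 3 | 5 | 2 | 1 | 1/2 | 7/15 | 7/15 |
| 2 | 2 | 0 | 1 | 1/3 | 7/15 | 1/3 |
| 1 | 1 | 2 | 0 | 1/3 | 1/3 | 7/15 |

**Proposition 5.4.** *If all training values $p_e$ are rational and at least $3/4$, then the oracle is not a solution of any convex principle with one output.*

*Proof.* For each fixed $z_s$, the predictors $g$ and $f^*$ have the same mean given $y$. For $y=1$, this is the identity $-(5-1)/30+2/15=0$. The other labels follow by symmetry.

We next show that $\mathbb E_e[(g-t)_+\mid y]\le\mathbb E[(f^*-t)_+\mid y]$ for all $t$. At $t=1/3$, the inequalities for $y=1,0,-1$ read
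$$4(7-p_e)\le25,\qquad4(4-2p_e)\le10,\qquad4(2-p_e)\le5.$$
Each is equivalent to $p_e\ge3/4$. Symmetry and equality of means give the case $t=-1/3$. For $|t|\ge1/2$, the two sides agree. Between these points, the right side is affine and the left side is convex, so the inequality holds everywhere.

For real lists of equal length and mean, these inequalities imply that the first list is a convex combination of permutations of the second (Hardy–Littlewood–Pólya and Birkhoff; see Marshall et al., 2011). Hence $\tilde g\in\Pi(f^*)$, and Lemma 3.2 gives $J(g)\le J(f^*)$. The conditional laws differ, since only $f^*$ takes the value $1/2$. Strict convexity of the square then gives $\mathcal L_{\rm tr}(g)<\mathcal L_{\rm tr}(f^*)$. ∎

This covers the Colored MNIST values $p_e\in\{0.8,0.9\}$. From these, the neutral value $1/2$ is reachable, so the two-output program recovers the oracle.

## 6 Discussion

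**Limitations.** The lower bound concerns unrestricted predictors and objectives that see only outputs and labels and are convex on every problem. It does not cover the inductive bias of an architecture or optimizer. Nor does it cover methods that inspect the inputs to construct signed environment weights. When an objective has several minimizers, the bound applies to those of least training risk. The constants $K_0$ and $\kappa$ are large, and we have not optimized them.

The positive results assume exact population constraints and a reachable environment. The affine coefficients can be large, so we make no claim about sample efficiency.

**Insensitivity of benchmarks with labels in convex position.** The price $D$ vanishes exactly when the labels lie on the boundary of a convex set. This is true of binary labels, one-hot labels, and points on a circle. Every task in Huh and Baidya (2022) has such labels, including Shape-Texture regression, whose label is $e^{i\theta}$. Those experiments therefore could not reveal the barrier of Theorem 5.1.

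The same geometry explains the auxiliary output. The map $y\mapsto(y,\|y\|^2)$ puts any label set in convex position, and Corollary 5.3 shows that this extra dimension cannot in general be dropped.
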